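# On the Convergence of Optimal AdaBoost on Typical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belanich and Ortiz proved that the time averages, margins, classifier and generalization error of Optimal AdaBoost converge under no-ties and non-expansion conditions on its dynamics. We improve their theorem in three ways. First, we remove non-expansion. The proof also shows that their no-ties condition forces the minimal mistake sets to be pairwise disjoint. Second, we give a strictly weaker condition on the convex hull of the data under which the normalized classifier converges at rate $O(1/T)$, from every positive initial weight and under any tie-breaking. For decision stumps and all but an exponentially small fraction of Boolean halfspaces with polynomially bounded weights, this condition holds with high probability on samples of polynomial size. Third, for real-valued weak hypotheses with a suitable joint density and halfspace labels, we remove every assumption on the dynamics. With probability tending to one as the sample grows, every run converges to a cycle, and its time averages, margins, classifier and generalization error all converge.

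## 1 Introduction

In his 2002 Wald Lectures, Leo Breiman put the task of understanding AdaBoost (Freund and Schapire, 1997) first among the open problems of machine learning. One part of that task concerns stability. On a fixed dataset the example weights keep moving, yet the test error usually settles. Breiman (2001) conjectured that the weights form an ergodic dynamical system. Rudin, Schapire and Daubechies (2012) asked whether they always approach a cycle.

### 1.1 What is known about long runs

Rudin, Daubechies and Schapire (2004) introduced the name *Optimal AdaBoost* for the version that always selects a weak hypothesis of least weighted error. They proved cycling for special mistake matrices, such as the identity. They also showed that the algorithm can miss the maximum margin. Wang (2026) constructed a dataset on which it approaches no cycle.

The general positive result is due to Belanich and Ortiz (2012), whose 2023 version we follow. Assuming that the update has no important ties in the limit, they obtain convergence of time averages almost everywhere for an invariant measure. To reach every initial weight, they also assume non-expansion. Convergence of the margins, the classifier and the generalization error follows, the last two when the limiting decision boundary has probability zero. They leave convergence rates open.

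### 1.2 Our contributions

1. **The absence of ties suffices** (Theorems 1 and 2). The theorem of Belanich and Ortiz holds without non-expansion, from every positive initial weight, with rates. The reason is that their no-ties condition forces the minimal mistake sets to be disjoint. This disproves their conjecture that the condition always holds, and shows that a different hypothesis is needed for most data.

2. **A weaker condition suffices for the classifier** (Theorems 3 and 4). The condition concerns only the data, permits ties, and gives an explicit $O(1/T)$ rate. It holds for decision stumps on typical Boolean halfspace data, where the no-ties condition fails.

3. **On typical continuous data, AdaBoost cycles** (Theorem 5). All the convergence conclusions then hold with no assumption on ties, expansion or the decision boundary.

The first two contributions concern binary weak hypotheses, the setting of Belanich and Ortiz. The third concerns the real-valued form of the algorithm (Schapire and Singer, 1999). In every case we analyze the exact update.

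### 1.3 Overview

Sections 2 and 3 set up the algorithm and its dynamics. Section 4 proves the deterministic results, and Section 5 treats random datasets. Section 6 discusses what remains open. Appendix A places the work in context, and Appendix B proves two estimates used in Section 5.1.

## 2 Technical preliminaries and notation

Fix examples $(x_i,y_i)\in\mathcal X\times\{-1,+1\}$ for $i\in[m]$, and a *dictionary* of weak hypotheses $h_1,\dots,h_n:\mathcal X\to[-1,1]$. Let $\Delta_m$ be the probability simplex and $\Delta_m^\circ$ its relative interior. Put
$$z_i=y_i\,(h_1(x_i),\dots,h_n(x_i)),\qquad K=\operatorname{conv}\{z_1,\dots,z_m\},\qquad p(w)=\sum_i w(i)z_i .$$
The coordinate $p_j(w)$ is the *edge* of $h_j$ under $w$. For a binary hypothesis with weighted error $\epsilon$, it equals $1-2\epsilon$.

Given $w_1\in\Delta_m^\circ$ and $\lambda\in\mathbb R^n$, define
$$\ell(\lambda)=-\ln\sum_i w_1(i)e^{-\lambda\cdot z_i},\qquad w^\lambda(i)=w_1(i)e^{\ell(\lambda)-\lambda\cdot z_i}.$$

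**Definition 1 (Optimal AdaBoost).** Start from $\lambda_0=0$. At round $t$:

1. Set $w_t=w^{\lambda_{t-1}}$ and choose $j_t$ maximizing $|p_j(w_t)|$.
2. Change coordinate $j_t$ of $\lambda_{t-1}$ so as to maximize $\ell$. Call the result $\lambda_t$ and the absolute size of the change $\alpha_t$.

After $T$ rounds, output $H_T=\operatorname{sign}F_T$, where $F_T=\sum_j\lambda_T(j)h_j$.

The line search has a unique solution if coordinate $j_t$ takes both signs among the $z_i$. This will always be so. We write $\operatorname{Err}(H)=P(H(X)\ne Y)$ and take all hypotheses to be measurable.

**Condition 1 (Natural Binary Class).** The weak hypotheses take values in $\{-1,+1\}$, the class is closed under negation, and no member is correct on every example. One representative is fixed for each labeling of the sample.

Under this condition, a *mistake set* is the set of examples on which some hypothesis errs. Let $\mathcal E$ be the family of inclusion-minimal mistake sets. Only these can be selected from positive weights. The dictionary may be any finite set of representatives that contains, up to sign, those of $\mathcal E$. Definition 1 then covers the usual algorithm, with $\alpha_t=\frac12\ln\frac{1-\epsilon_t}{\epsilon_t}$.

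**Condition 2 (Weak Learning).** $\gamma:=\min_{p\in K}\|p\|_\infty>0$.

Let $\mu(\lambda)=\min_i\lambda\cdot z_i$. By linear programming duality, $\gamma$ is the maximum margin $\max_{\|\lambda\|_1=1}\mu(\lambda)$. Fix a maximizer $\lambda^*$ and a point $p^*\in K$ with $\|p^*\|_\infty=\gamma$. Then $\lambda^*\cdot p^*=\gamma$. Write $F^*=\sum_j\lambda^*(j)h_j$ and $H^*=\operatorname{sign}F^*$.

Finally, put $\beta=\ln(1/\min_i w_1(i))$. For every $\lambda$,
$$\mu(\lambda)\ge \ell(\lambda)-\beta,\qquad \lambda\cdot p(w^\lambda)\le\ell(\lambda).\tag{1}$$
The first inequality follows from $w^\lambda(i)\le1$. The second says that $\mathrm{KL}(w^\lambda\|w_1)\ge0$.

## 3 The dynamical system and a potential for it

### 3.1 The update and its ties

Assume Conditions 1 and 2. Let $\Delta_m^+$ be the set of weights that give positive mass to every mistake set. A mistake set is *optimal* at $w$ if it has least mass.

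The update $\mathcal T_E$ for a mistake set $E$ rescales the weights on $E$ until their mass equals that of the complement, and then normalizes. A fixed tie-breaking rule defines the AdaBoost map $\mathcal A:\Delta_m^+\to\Delta_m^+$. An optimal set differs from any minimal set inside it only by mass zero. Hence $\mathcal A(w)=\mathcal T_E(w)$ for some optimal $E\in\mathcal E$. Put
$$\Omega=\bigcap_{t\ge1}\mathcal A^t(\Delta_m^+),$$
so that $\mathcal A(\Omega)\subset\Omega$.

The no-ties conditions of Belanich and Ortiz ask for a compact set $G$ containing $\Omega$, or containing some $\mathcal A^T(\Delta_m^+)$, with the following property. If two mistake sets are both optimal at some point of $G$, then their symmetric difference has mass zero throughout $G$. Lemma 3 shows that either version implies the next condition.

**Condition 3 (No Ties Between Minimal Sets).** At each point of $\Omega$, exactly one member of $\mathcal E$ is optimal.

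### 3.2 The potential

For any dictionary satisfying Condition 2, define
$$\Psi(\lambda)=\lambda\cdot p^*-\ell(\lambda).$$

**Lemma 1 (Effect of One Round).** *Consider the line search along a signed hypothesis whose current edge is $r>0$.*

1. *It increases $\ell$ by at least $r^2/2$.*
2. *If the hypothesis is binary, it increases $\Psi$ by at most*
$$g(r):=\tfrac{1+\gamma}2\ln(1+r)+\tfrac{1-\gamma}2\ln(1-r)\le\ln2 .$$
3. *Suppose $\gamma\le\sigma/2$, and the weighted mean square of the hypothesis is at least $\sigma^2/2$ throughout the search. Then $\Psi$ increases by at most $4\gamma^2/\sigma^2$. If $r\ge r_1:=\gamma+4\gamma/\sigma$, then $\Psi$ decreases by at least $4\gamma^2/\sigma^2$.*

*Proof.* Let $r(\alpha)$ be the edge after a step of size $\alpha$. It is the derivative of $\ell$ along the search, and it falls from $r$ to $0$. Its own derivative is minus a weighted variance, so $r(\alpha)\ge r-\alpha$. This gives Part 1.

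The change in $\Psi$ is at most $\int(\gamma-r(\alpha))\,d\alpha$. In the binary case the step is $\frac12\ln\frac{1+r}{1-r}$ and $\ell$ grows by $-\frac12\ln(1-r^2)$. This gives Part 2.

For Part 3, the variance is at least $\sigma^2/4$ on the stretch where $r(\alpha)\le\gamma$. That stretch has length at most $4\gamma/\sigma^2$ and contributes at most $4\gamma^2/\sigma^2$. The remaining stretch contributes at most $-\frac12(r-\gamma)_+^2$. ∎

Under Condition 1 we have $\gamma<1$. The function $g$ is strictly concave, vanishes at $0$, peaks at $\gamma$, and tends to $-\infty$ at $1$. It therefore has a unique zero $r_0\in(\gamma,1)$. Moreover $r_0<2\gamma$. This is clear if $2\gamma\ge1$, and otherwise
$$g(2\gamma)=\sum_{k\ge1}(2\gamma)^{2k}\Big(\frac1{4k-2}-\frac1{2k}\Big)<0 .$$

## 4 Convergence of the Optimal-AdaBoost classifier

Conditions 1 and 2 are in force throughout this section, except that Lemmas 4 and 5 need only Condition 2.

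### 4.1 The absence of ties suffices

We begin with the identity-matrix calculation of Rudin et al. (2004) and Belanich and Ortiz (2012), in the form we need.

**Lemma 2 (Disjoint Mistake Sets).** *Suppose $\mathcal E$ consists of $k$ pairwise disjoint sets. Then $k\ge3$. From any point of $\Delta_m^+$, these sets are used cyclically, with no tie among them from round $k$ on. The weights converge exponentially fast to a $k$-cycle, and $\alpha_t$ converges exponentially fast to $\frac k2\ln q$. Here $q>1$ solves $q^{k-1}=1+q+\dots+q^{k-2}$.*

*Proof.* Giving mass $1/k$ to each set shows that $k\ge3$, by weak learning.

Work with unnormalized weights. Let $a_1\le\dots\le a_k$ be the initial masses of the sets, and let $a_0$ be the mass outside them. Each round makes the lightest set strictly the heaviest. So the masses at round $t$ are $a_t,\dots,a_{t+k-1}$, where
$$a_{t+k}=a_{t+1}+\dots+a_{t+k-1}+a_0 .$$
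They are distinct for $t\ge k$.

For $t\ge2$, the numbers $a_t+a_0/(k-2)$ satisfy the homogeneous recurrence of order $k-1$. Its companion matrix is primitive, with Perron root $q$. Thus $a_t=Cq^t(1+O(\vartheta^t))$ for some $C>0$ and $\vartheta<1$. Proportions within each set never change, and $\exp(2\alpha_t)=a_{t+k}/a_t$. The claims follow. ∎

A *transversal* is a set of examples that meets every member of $\mathcal E$. If $S$ is a minimal transversal, then for each $i\in S$ some $E\in\mathcal E$ has $E\cap S=\{i\}$. Lemma 2 therefore applies to weights with support $S$, with the singletons as the disjoint sets. In particular, for $k=|S|$ and any ordering of $S$, the weight
$$\bar w\propto(1,q,\dots,q^{k-1})\quad\text{on }S$$
has period $k$. Its cycle lies in $\Omega$.

**Lemma 3.** *Each no-ties condition of Belanich and Ortiz implies Condition 3.*

*Proof.* Let $e\in E\in\mathcal E$. By minimality of $E$, the set $([m]\setminus E)\cup\{e\}$ is a transversal. Any minimal transversal inside it contains $e$. So $e$ has positive mass at some point of $\Omega$. The symmetric difference of two distinct members of $\mathcal E$ thus cannot have mass zero throughout $G\supset\Omega$. ∎

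**Theorem 1 (No Ties Means Disjoint Mistakes).** *Condition 3 holds if and only if the members of $\mathcal E$ are pairwise disjoint.*

*Proof.* Lemma 2 gives one direction. For the other, assume Condition 3.

*Step 1: uniqueness and elimination.* Let $S$ be a minimal transversal and let $i\in S$. At one point of the cycle of $\bar w$, example $i$ is the lightest in $S$. Every $E$ with $E\cap S=\{i\}$ is optimal there. Hence exactly one member of $\mathcal E$ meets $S$ in $\{i\}$.

It follows that, for distinct $E,E'\in\mathcal E$ and $e\in E\cap E'$,
$$(E\cup E')\setminus\{e\}\ \text{ contains a member of }\mathcal E.\tag{2}$$
Otherwise its complement would contain a minimal transversal. That transversal would meet both $E$ and $E'$ in exactly $\{e\}$.

Now fix a minimal transversal, labeled $S=\{1,\dots,k\}$. Let $E_i$ be the member of $\mathcal E$ with $E_i\cap S=\{i\}$. We claim that the $E_i$ are disjoint. Suppose instead that $e\in E_1\cap E_2$, after relabeling. Then $e\notin S$, and $e$ belongs to $\nu\ge2$ of the $E_i$.

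*Step 2: a curve in $\Omega$.* Restrict to weights supported in $S\cup\{e\}$. Near $\bar w$, the map $\mathcal A^k$ agrees with the rational map $\Phi=\mathcal T_{E_k}\circ\dots\circ\mathcal T_{E_1}$.

On the face $w(e)=0$, the map $\Phi$ is the projectivization of the $k$th power of
$$(a_1,\dots,a_k)\mapsto(a_2,\dots,a_k,\ a_2+\dots+a_k).$$
This linear map has the simple, strictly dominant eigenvalue $q$. So $D\Phi(\bar w)$ has spectral radius below one along that face.

During one period, each unnormalized weight in $S$ is multiplied once by $q^k$, while an infinitesimal weight on $e$ is multiplied $\nu$ times. The remaining eigenvalue of $D\Phi(\bar w)$ is therefore $\Lambda=q^{k(\nu-1)}>1$. Take an eigenvector $u$ for it with $u(e)>0$.

In a suitable norm, $\|D\Phi(\bar w)\|=\Lambda$, so $\Phi$ is $\Lambda^{3/2}$-Lipschitz near $\bar w$. Define
$$\xi_0(s)=\bar w+su,\qquad \xi_{N+1}(s)=\Phi(\xi_N(s/\Lambda)).$$
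For $s_0$ small and $0\le s\le s_0$, Taylor's theorem and induction give
$$\|\xi_{N+1}(s)-\xi_N(s)\|\le C\Lambda^{-N/2}s^2 .$$
These summable bounds also keep every $\xi_N(s)$ in the Lipschitz neighborhood. The limit is a continuous curve with
$$\xi(s)=\bar w+su+O(s^2),\qquad \xi(s)=\Phi(\xi(s/\Lambda)).$$
Shrink $s_0$ so that $\xi(s)$ has support $S\cup\{e\}$ for $0<s\le s_0$, and so that $\Phi=\mathcal A^k$ on the curve. Then $\xi(s)=\mathcal A^{kN}(\xi(s/\Lambda^N))$ for every $N$. Hence $\Gamma=\xi([0,s_0])$ lies in $\Omega$.

*Step 3: a contradiction.* The closed sets $\{w:E\text{ is optimal at }w\}$, for $E\in\mathcal E$, partition $\Omega$. So the optimal minimal set is constant on any connected subset of $\Omega$, and $\mathcal A$ is continuous on that subset. By induction, each $\mathcal A^t(\Gamma)$ is connected and contains $\mathcal A^t(\bar w)$. The orbit of $\xi(s_0)$ therefore uses $E_1,\dots,E_k$ cyclically forever.

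Along this orbit, $w(2)/w(e)$ never increases, since the only $E_i$ containing $2$ also contains $e$. Each use of $E_1$ multiplies the ratio by at most $(1-\gamma)/(1+\gamma)$. Eventually, then, $w(2)<w(e)$. From that time on, (2) supplies a mistake set of mass at most
$$w(1)+w(2)<w(1)+w(e)=w(E_1).$$
So $E_1$ is never optimal again. This contradiction proves that the $E_i$ are disjoint.

*Step 4: there are no other minimal sets.* Otherwise choose $E\in\mathcal E\setminus\{E_1,\dots,E_k\}$ with $|E\cap S|$ least, and take $i\in E\cap S$. By (2), the set $(E\cup E_i)\setminus\{i\}$ contains a member of $\mathcal E$. That member meets $S$ in fewer points than $E$ does, so it is some $E_l$ with $l\ne i$. Since $E_l\cap E_i=\emptyset$, we get $E_l\subset E$. This contradicts the minimality of $E$. ∎

**Theorem 2 (Without Ties, Averages and Classifier Converge).** *Suppose Condition 3 holds, as it does under either no-ties condition of Belanich and Ortiz. Let $h_1,\dots,h_k$ represent $\mathcal E$. For every $w_1\in\Delta_m^\circ$:*

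1. *The weights converge exponentially fast to a $k$-cycle.*
2. *The average $\frac1T\sum_{t\le T}f(w_t)$ converges for every $f$ continuous at the points of the cycle. The rate is $O(1/T)$ if $f$ is Lipschitz near them.*
3. *Uniformly on $\mathcal X$, the margin $F_T/\sum_{t\le T}\alpha_t$ equals $\frac1k\sum_jh_j+O(1/T)$.*
4. *After finitely many rounds, $H_T=\operatorname{sign}\sum_jh_j$ wherever this sum is nonzero. If that set has probability one, as it must when $k$ is odd, then $\operatorname{Err}(H_T)$ is eventually constant.*

*Proof.* By Theorem 1, Lemma 2 applies. It gives Part 1, and Part 2 follows. It also gives $\lambda_T(j)=\frac T2\ln q+O(1)$ for each $j$, which yields Parts 3 and 4. ∎

**Remark 1.** Belanich and Ortiz conjectured that their no-ties condition always holds after finitely many rounds. Their classroom example has the minimal mistake sets $\{2,5\}$ and $\{3,5\}$, so it is a counterexample.

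### 4.2 A condition on the data that permits ties

For $\rho>\gamma$, define
$$D_\rho=\{p\in\mathbb R^n:\ \lambda^*\cdot p=\gamma,\ \|p\|_\infty\le\rho\}.$$
This is a neighborhood of $p^*$ in a supporting hyperplane of $K$.

**Condition 4 (Wide Nearest Face).** $D_\rho\subset K$ for some $\rho>r_0$. In particular, $D_{2\gamma}\subset K$ suffices.

**Proposition 1.** *Condition 3 implies Condition 4 for the dictionary representing $\mathcal E$. It also implies $\gamma=1-2/k\ge1/3$.*

*Proof.* By Theorem 1, the $z_i$ are the $k$ sign vectors with exactly one negative entry, and possibly the all-ones vector. So $\lambda^*=(1/k,\dots,1/k)$ and $\gamma=1-2/k$. The set $D_1$ is the convex hull of those $k$ vectors, and $1>r_0$. ∎

The next two lemmas involve no dynamics. Small edges force a small potential, and a small potential forces $\lambda$ to be near the ray through $\lambda^*$.

**Lemma 4.** *Suppose $D_\rho\subset K$ and $\gamma\le r<\rho$. If $\ell(\lambda)\ge0$ and $\|p(w^\lambda)\|_\infty\le r$, then*
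$$\Psi(\lambda)\le\beta\,\frac{r+\gamma}{\rho-r}.$$

*Proof.* Put $p=p(w^\lambda)$, $\kappa=(\rho-r)/(r+\gamma)$ and $\tau=\gamma/(\lambda^*\cdot p)\in(0,1]$. The point
$$p'=(1+\kappa)\tau p-\kappa p^*$$
satisfies $\lambda^*\cdot p'=\gamma$ and $\|p'\|_\infty\le(1+\kappa)r+\kappa\gamma=\rho$. Thus $p'\in K$. By (1) and $\ell(\lambda)\ge0$,
$$\ell(\lambda)-\beta\le\mu(\lambda)\le\lambda\cdot p'\le(1+\kappa)\ell(\lambda)-\kappa\,\lambda\cdot p^* .$$
This rearranges to $\kappa\Psi(\lambda)\le\beta$. ∎

**Lemma 5.** *Suppose $D_\rho\subset K$, and put $s=\lambda\cdot p^*/\gamma$. Then $\gamma s\ge\ell(\lambda)-\beta$, and*
$$\|\lambda-s\lambda^*\|_1\le\frac{2(\lambda\cdot p^*-\mu(\lambda))}{\rho-\gamma}\le\frac{2(\Psi(\lambda)+\beta)}{\rho-\gamma}.$$

*Proof.* Choose $u\in\{-1,1\}^n$ with $(\lambda-s\lambda^*)\cdot u=\|\lambda-s\lambda^*\|_1$. Set $u'=u-(\lambda^*\cdot u)p^*/\gamma$. Then
$$\lambda^*\cdot u'=0,\qquad\|u'\|_\infty\le2,\qquad\lambda\cdot u'=\|\lambda-s\lambda^*\|_1 .$$
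The point $p^*-\frac{\rho-\gamma}2u'$ lies in $D_\rho$, so its inner product with $\lambda$ is at least $\mu(\lambda)$. This is the first displayed inequality. The other claims follow from (1) and $\lambda\cdot p^*\ge\mu(\lambda)$. ∎

**Theorem 3 (The Classifier Converges at Rate $1/T$).** *Suppose Condition 4 holds. Take any $w_1\in\Delta_m^\circ$, break ties arbitrarily, and put*
$$R=\frac2{\rho-\gamma}\Big(\beta\,\frac{\rho+\gamma}{\rho-r_0}+\ln2\Big).$$
*For every $T$ there is $s_T\ge\gamma T/2-\beta/\gamma$ with $\|\lambda_T-s_T\lambda^*\|_1\le R$. For $T\ge4\beta/\gamma^2$,*
$$\Big\|\frac{\lambda_T}{\|\lambda_T\|_1}-\lambda^*\Big\|_1\le\frac{8R}{\gamma T},\qquad\text{and}\qquad H_T(x)=H^*(x)\ \text{ whenever }\ |F^*(x)|>\frac{4R}{\gamma T}.$$
*In particular, $F_T/\|\lambda_T\|_1\to F^*$ uniformly. If $P(F^*(X)=0)=0$, then $\operatorname{Err}(H_T)=\operatorname{Err}(H^*)$ for all large $T$.*

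*Proof.* We have $\Psi(\lambda_0)=0$. By Lemma 1, a round with edge at least $r_0$ does not increase $\Psi$. A round with a smaller edge starts at a point covered by Lemma 4, and increases $\Psi$ by at most $\ln2$. By induction,
$$\Psi(\lambda_T)\le\beta\,\frac{r_0+\gamma}{\rho-r_0}+\ln2 .$$
Every selected edge is at least $\gamma$, so $\ell(\lambda_T)\ge\gamma^2T/2$. Lemma 5 now gives the first assertion.

For $T\ge4\beta/\gamma^2$ we have $s_T\ge\gamma T/4$. Normalizing $\lambda_T$ and $s_T\lambda^*$ leaves them at distance at most $2R/s_T$. Also $|F_T-s_TF^*|\le R$ everywhere. These facts give the displayed claims. The last claim holds because $F^*$ takes finitely many values. ∎

When $\rho=3\gamma$, the bounds $r_0<2\gamma$ and $\beta\ge\ln2$ give $R\le5\beta/\gamma$.

## 5 Convergence on typical datasets

### 5.1 Decision stumps and Boolean halfspaces

Let $X$ be uniform on $\{-1,1\}^{n-1}$. The decision stumps are, up to sign, the $n$ coordinates of $(1,X)$. Let
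$$Y=\operatorname{sign}\big(v\cdot(1,X)\big),\qquad v\in\{\pm1,\dots,\pm W\}^n,\qquad \textstyle\sum_jv_j\text{ odd}.$$
The parity assumption keeps every input off the decision boundary. The vector $z=Y(1,X)$ is uniform on $\{z\in\{-1,1\}^n:v\cdot z\ge1\}$.

Call $v$ *regular* if
$$\sum_j\sin^2(v_jt)\ge\frac n{40}\min(W^2t^2,1)\qquad\text{for all }|t|\le\pi/2 .$$
The following two lemmas assume $1\le W\le e^{n/1000}$ and are proved in Appendix B.

**Lemma 6.** *All but a fraction $123e^{-n/4000}$ of these vectors $v$ are regular. When $W=1$, all are.*

**Lemma 7.** *There is an absolute constant $n_0$ with the following property. If $n\ge n_0$, $v$ is regular, and $a\perp v$ has $\|a\|_2=1$, then*
$$P\big(v\cdot z=1,\ a\cdot z>\tfrac14\big)\ge\frac1{10\|v\|_2}.$$

**Theorem 4 (AdaBoost Converges to the Target Halfspace).** *There is an absolute constant $C$ such that the following holds. Let $n\ge C$, let $W\le e^{n/1000}$, and let $v$ be regular. Draw*
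$$m\ge CW\sqrt n\,\big(n\ln(Wn)+\ln(1/\delta)\big)$$
*independent examples. With probability at least $1-\delta$, for every $w_1\in\Delta_m^\circ$, all tie-breaking choices and all $T\ge1$,*
$$\Big\|\frac{\lambda_T}{\|\lambda_T\|_1}-\frac v{\|v\|_1}\Big\|_1\le\frac{40\beta\|v\|_1^2}{T}.$$
*On the same event, $H_T$ equals the target on the whole cube for all $T>20\beta\|v\|_1^3$, although Condition 3 fails.*

*Proof.* We use the $\varepsilon$-net theorem (Blumer et al., 1989). For a class of VC dimension $d$, a sample of size $O(\varepsilon^{-1}(d\ln(1/\varepsilon)+\ln(1/\delta)))$ meets every member of probability at least $\varepsilon$, with probability at least $1-\delta$.

The sets in Lemma 7 form a class of VC dimension at most $n+1$. Each has probability at least $1/(10W\sqrt n)$. We may therefore assume that the sample meets all of them.

Let $p$ satisfy $v\cdot p=1$ and $\|p\|_\infty\le3/\|v\|_1$. Then $\|p\|_2\le3/\sqrt n\le1/4$. Suppose $p$ were outside the convex hull of the sample points with $v\cdot z_i=1$. Separation within that hyperplane would give a unit vector $a\perp v$ with $a\cdot z_i<a\cdot p\le1/4$ for all those points. This is impossible, so $p\in K$.

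In particular, $K$ contains $(\operatorname{sign}v_j)_j/\|v\|_1$, so $\gamma\le1/\|v\|_1$. The vector $\lambda^*=v/\|v\|_1$ attains this margin. Hence $\gamma=1/\|v\|_1$ and $D_{3\gamma}\subset K$.

Apply Theorem 3, using $R\le5\beta/\gamma$ and $|F^*|\ge\gamma$. For $T<4\beta/\gamma^2$ the displayed bound exceeds $2$ and is trivial. Condition 3 fails by Proposition 1, since $\gamma\le1/n$. ∎

### 5.2 Optimal AdaBoost cycles on typical continuous data

We now drop Condition 1, fix $n\ge2$, and let the sample grow.

**Condition 5 (Continuous Scores and Halfspace Labels).** The vector $h(X)=(h_1(X),\dots,h_n(X))\in[-1,1]^n$ has a bounded density, which is bounded away from zero near the origin. The label is $Y=\operatorname{sign}(\theta\cdot h(X))$, where $\|\theta\|_2=1$ and no coordinate of $\theta$ is zero.

**Theorem 5 (Cycling and Convergence of All Time Averages).** *Draw $m$ independent examples under Condition 5. With probability tending to one as $m\to\infty$, the following hold for every $w_1\in\Delta_m^\circ$ and all tie-breaking choices.*

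1. *The selected hypotheses are eventually periodic, and eventually there are no ties. The weights converge to one of finitely many cycles determined by the sample.*
2. *The average $\frac1T\sum_{t\le T}f(w_t)$ converges to the mean of $f$ over that cycle, for every $f$ continuous at its points.*
3. *Both $F_T/T$ and $F_T/\sum_{t\le T}\alpha_t$ converge uniformly to positive multiples of $F^*$. Moreover, $\lambda_T/\|\lambda_T\|_1=\lambda^*+O(1/T)$.*
4. *$H_T\to H^*$ almost surely on $\mathcal X$, and $\operatorname{Err}(H_T)=\operatorname{Err}(H^*)+O(1/T)$.*

*The implied constants may depend on the distribution, the sample and $w_1$.*

The proof has three stages. The support vectors of a large sample form a well-conditioned simplex very close to the origin. On such a simplex the update contracts. For almost every such simplex, the limiting dynamics has no ties.

#### 5.2.1 The geometry of a large sample

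Call an invertible $n\times n$ matrix $Z$ *$\sigma$-conditioned* if its rows, viewed as a dataset, have $0<\gamma<\sigma$ and a maximizer $\lambda^*$ such that
$$\sigma\le|Z_{ij}|\le1,\qquad Z\lambda^*=\gamma\mathbf 1,\qquad|\lambda^*(j)|\ge\sigma,\qquad D_\sigma\subset K .$$

**Lemma 8.** *Assume Condition 5. For each $\delta>0$ there is $\sigma\in(0,1)$ such that, for each $\gamma_0>0$ and all large $m$, the following hold with probability at least $1-\delta$.*

1. *We have $0<\gamma\le\gamma_0$. Exactly $n$ examples satisfy $\lambda^*\cdot z_i=\gamma$. They form a $\sigma$-conditioned matrix with the same $\gamma$ and $\lambda^*$.*
2. *For every $w_1$, once $\ell(\lambda)$ is large enough, $\sum_iw^\lambda(i)z_i(j)^2\ge\sigma^2/2$ for all $j$.*

*Proof.* Write $z=Yh(X)=d\theta+u$ with $u\perp\theta$. Almost surely $d>0$, so $\gamma>0$. The density of $z$ is bounded above, and is bounded below on a half-ball about the origin.

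Choose $\eta>0$ and finitely many small balls in $\theta^\perp$, near the origin, such that for every unit $b\in\theta^\perp$ one of the balls lies in $\{u:b\cdot u\le-\eta\}$. Take a large constant $A$. With probability at least $1-\delta/2$, each ball contains the component $u$ of a sample point with $d<A/m$. Assume this event.

Let $\lambda=a\theta+b$, with $b\perp\theta$, be a Euclidean unit vector with $\mu(\lambda)>0$. One of the points just found gives $\mu(\lambda)\le ad-\eta\|b\|_2$. Hence
$$a>0,\qquad\mu(\lambda)\le A/m,\qquad\|b\|_2\le A/(\eta m).$$
In particular, $\gamma\le A/m$ and $\lambda^*=\theta/\|\theta\|_1+O(1/m)$.

For large $m$ we have $a\ge1/2$. Put $A'=4A+2\sqrt nA/\eta$, and call $\{d\le A'/m\}$ the *slab*. The bounds above and homogeneity give
$$\lambda\cdot z_i\ge2\mu(\lambda)\quad\text{whenever }\mu(\lambda)>0\text{ and }z_i\text{ is outside the slab}.\tag{3}$$

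We exclude two kinds of configuration:

- a slab point with a coordinate smaller than $\sigma$ in absolute value;
- a set of $l\le n-1$ slab points whose convex hull meets $[-\sigma,\sigma]^n$.

The expected number of the first kind is $O(\sigma+1/m)$, since no coordinate vanishes identically on $\theta^\perp$. The expected number of the second kind is at most a constant, independent of $m$, times the volume of
$$\{(u_1,\dots,u_l)\in(\theta^\perp)^l:\ \|u_i\|_2\le\sqrt n,\ \operatorname{dist}(0,\operatorname{conv}\{u_i\})\le\sqrt n\,\sigma\}.$$
As $\sigma\to0$, these sets decrease to a set of linearly dependent tuples, which is null. Choose $\sigma<\min_j|\theta(j)|/(2\|\theta\|_1)$ so that, for large $m$, some such configuration occurs with probability at most $\delta/2$. Assume none occurs.

By (3), the examples with $\lambda^*\cdot z_i=\gamma$ lie in the slab. Their convex hull contains $p^*$, and $\gamma<\sigma$ for large $m$. So there are at least $n$ of them. Almost surely there are at most $n$, and they are linearly independent. The convex set $D_\sigma$ contains $p^*$ and misses the relative boundary of their simplex. It therefore lies inside the simplex. This proves Part 1.

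By (3), the examples outside the slab have total $w^\lambda$-mass at most $e^{\beta-\mu(\lambda)}$ when $\mu(\lambda)>0$. By (1), this is at most $1/2$ when $\ell(\lambda)$ is large. Part 2 follows. ∎

#### 5.2.2 The update contracts

Let $Z$ be an $n\times n$ matrix with nonzero entries and both signs in each column. This includes every $\sigma$-conditioned matrix, because $\|p^*\|_\infty<\sigma$. For $w\in\Delta_n^\circ$, let $\mathcal T_jw$ be the weight after the line search in coordinate $j$. The map $\mathcal T_j$ is smooth, by the implicit function theorem.

For $c\in\mathbb R^n$, a *$c$-orbit* is a two-sided sequence $(w_t,j_t)_{t\in\mathbb Z}$ such that
$$\inf_{t,i}w_t(i)>0,\qquad j_t\in\arg\max_je^{c(j)}|p_j(w_t)|,\qquad w_{t+1}=\mathcal T_{j_t}w_t .$$
It has a *tie* at time $t$ if the maximizer is not unique. The $c$-orbits of $Z$ are exactly the $0$-orbits of the matrix obtained by multiplying each column $j$ by $e^{c(j)}$.

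Suppose now that $Z$ is $\sigma$-conditioned, and let $w^*$ be the weight with $p(w^*)=p^*$. It is positive, since $p^*$ is in the relative interior of $D_\sigma$. We use the coordinates
$$w(i)\propto w^*(i)e^{\zeta(i)},\qquad\zeta\in\mathcal U=\Big\{\zeta:\sum_iw^*(i)\zeta(i)=0\Big\}.$$
Give $\mathcal U$ the inner product $\langle\zeta,\zeta'\rangle=\sum_iw^*(i)\zeta(i)\zeta'(i)$, with norm $|\cdot|$. Let $u_j=(Z_{ij}-p^*(j))_i\in\mathcal U$. A signed step $a$ in coordinate $j$ sends $\zeta$ to $\zeta-au_j$.

**Lemma 9 (Contraction).** *There are $\gamma_0>0$, $C$ and $\vartheta\in(0,1)$, depending only on $n$ and $\sigma$, with the following property. Let $Z$ be $\sigma$-conditioned with $\gamma\le\gamma_0$, and let $c,c'\in[-1,1]^n$.*

1. *Every $c$-orbit satisfies $|\zeta_t|\le C\gamma$ for all $t$.*
2. *Along every $c$-orbit, $\|D(\mathcal T_{j_{N-1}}\circ\dots\circ\mathcal T_{j_0})(\zeta_0)\|\le C\vartheta^N$.*
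3. *If a $c$-orbit and a $c'$-orbit share $j_0,\dots,j_{N-1}$, then $|\zeta_N-\zeta'_N|\le C\vartheta^N$.*

*Proof.* All implied constants depend only on $n$ and $\sigma$. We take $\gamma_0\le\sigma/2$ and shrink it as needed.

*Conditioning.* Let $d\ne0$ have coordinate sum zero. Then $\lambda^*\cdot Z^\top d=0$, so $D_\sigma\subset K$ gives
$$w^*+\frac{\sigma\,d}{2\|Z^\top d\|_\infty}\in\Delta_n .$$
Taking $d$ to be $w^*$ minus the $i$th vertex gives $w^*(i)\ge\sigma/5$. For general $d$ it gives $\|d\|_1\le(4/\sigma)\|Z^\top d\|_\infty$. Apply this to $d=w-w^*$ and to $d(i)=w^*(i)\zeta(i)$. We obtain
$$\|w-w^*\|_1=O(\|p(w)\|_\infty),\qquad|\zeta|=O\big(\max_j|\langle\zeta,u_j\rangle|\big).\tag{4}$$

*Orbits stay near $w^*$.* Let $\psi(\zeta)=\ln\sum_iw^*(i)e^{\zeta(i)}$. It is convex and nonnegative, and is comparable to $|\zeta|^2$ on the unit ball. In each round it changes by the same amount as $\Psi$.

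By Lemma 1, it drops by at least $4\gamma^2/\sigma^2$ whenever the selected edge is at least $r_1$. Since $\psi$ is bounded on an orbit, rounds with a smaller selected edge occur arbitrarily far in the past. At such a round, $\|p(w_t)\|_\infty\le e^2r_1$. So $\psi(\zeta_t)=O(\gamma^2)$ by (4), and the round adds at most $4\gamma^2/\sigma^2$. Thus $\psi(\zeta_t)=O(\gamma^2)$ at all times, which proves Part 1.

*Every coordinate is used often.* Consider $N$ consecutive rounds of an orbit. Let $\lambda$ be the sum of their coefficient increments, and put $s=\lambda\cdot p^*/\gamma$. Every selected edge is at least $e^{-2}\gamma$. The bound on $\psi$ and Lemma 1 give
$$\gamma s\ge Ne^{-4}\gamma^2/2-O(\gamma^2).$$
The total change in $\zeta$ is $(\lambda\cdot p^*)\mathbf 1-Z\lambda$. Hence $\lambda\cdot p^*-\mu(\lambda)=O(\gamma)$, and Lemma 5 gives $\|\lambda-s\lambda^*\|_1=O(\gamma)$.

If some coordinate $j$ is unused, then $\lambda(j)=0$, so $|s|\sigma=O(\gamma)$. This bounds $N$. There is therefore $N_0=N_0(n,\sigma)$ such that any $N_0$ consecutive rounds use every coordinate.

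*Each step is almost a projection.* Let $B$ be the ball in Part 1. For $\zeta\in B$, all edges are $O(\gamma)$. Variances along the line searches are bounded below, so $|\mathcal T_j\zeta|=O(\gamma)$. The step $a$ solves $p^*(j)+d\psi(\zeta-au_j)[u_j]=0$. Implicit differentiation gives
$$D\mathcal T_j(\zeta)y=y-\frac{\psi''(\mathcal T_j\zeta)[u_j,y]}{\psi''(\mathcal T_j\zeta)[u_j,u_j]}\,u_j .$$
Now $\psi''(0)$ is our inner product, and $|u_j|^2\ge\sigma^2-\gamma^2$. Thus $D\mathcal T_j=P_j+O(\gamma)$ on $B$, where $P_j$ is the orthogonal projection onto $u_j^\perp$.

Apply $N_0$ of these projections, including every index, to a unit vector $y_0$. Call the successive results $y_1,\dots,y_{N_0}$. Then $\sum_t|y_t-y_{t-1}|^2=1-|y_{N_0}|^2$. Each $u_j$ has norm at most one and is orthogonal to some $y_t$. Hence
$$|\langle y_0,u_j\rangle|^2\le N_0\big(1-|y_{N_0}|^2\big)\qquad\text{for all }j .$$
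By (4), the product of the projections has norm at most a constant below one.

For small $\gamma$, this remains true after an $O(\gamma)$ perturbation of each factor. Part 2 follows. So does Part 3, because convexity of $B$ gives $\mathcal T_j\zeta-\mathcal T_j\zeta'=(P_j+O(\gamma))(\zeta-\zeta')$ there. ∎

#### 5.2.3 Ties are exceptional

**Lemma 10.** *Take $\gamma_0$ from Lemma 9. For Lebesgue-almost every $\sigma$-conditioned matrix with $\gamma\le\gamma_0$, no $0$-orbit has a tie.*

*Proof.* Fix a $\sigma$-conditioned $Z$ with $\gamma\le\gamma_0$. We first show that, for almost every $c\in(-1,1)^n$, no $c$-orbit has a tie.

Let $\mathcal O_c$ be the set of $c$-orbits, with the product topology. By Lemma 9 it is compact, and $\zeta_0$ is a continuous function of $(j_t)_{t<0}$. We may thus identify $\mathcal O_c$ with a closed, shift-invariant set of index sequences.

A tie between $j$ and $k$ at time $t$ requires
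$$\varphi_{jk}(\zeta_t)=c(k)-c(j),\qquad\varphi_{jk}=\ln|p_j|-\ln|p_k| .$$
Both absolute edges are then at least $e^{-2}\gamma$.

*Step 1: for almost every $c$, each orbit has finitely many ties at positive times.* Suppose that $j$ and $k$ tie at times $0<t_1<t_2<\cdots$. Put
$$f_l=\varphi_{jk}\circ\mathcal T_{j_{t_l-1}}\circ\dots\circ\mathcal T_{j_0}.$$
Each $f_l$ is smooth on an open set containing $\zeta_0$, and $f_l(\zeta_0)=c(k)-c(j)$. By Lemma 9, $df_l(\zeta_0)\to0$. Therefore $df_1(\zeta_0)$ lies in the span of the differentials $d(f_l-f_1)(\zeta_0)$. Choose a finite set $I$ of indices that gives a basis of this span.

Let $M$ be the set where the functions $f_l-f_1$, for $l\in I$, are defined, vanish, and have independent differentials. If $I$ is empty, let $M$ be the domain of $f_1$. Then $M$ is a smooth manifold, and $\zeta_0$ is a critical point of $f_1|_M$. So $c(k)-c(j)$ is a critical value of $f_1|_M$.

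This function is determined by $j$, $k$, a finite word and a finite set of times. There are countably many such functions, and none depends on $c$. By Sard's theorem their critical values form a null set. This proves the claim.

*Step 2: for such $c$, the shift on $\mathcal O_c$ has zero entropy.* By Poincaré recurrence and Step 1, every invariant probability measure gives mass zero to a tie at time $0$. So $j_0$ is almost surely a function of the earlier indices, and the measure has zero entropy.

By the variational principle, topological entropy is the supremum of the entropies of invariant measures (Walters, 1982). Hence $\mathcal O_c$ contains at most $e^{o(N)}$ words of length $N$.

*Step 3: almost every nearby parameter has no ties.* Choose $N_1$ such that $\mathcal O_c$ has at most $\vartheta^{-N_1/2}$ words of length $N_1$. A limit of $c'$-orbits as $c'\to c$ is a $c$-orbit. By compactness, no other word of length $N_1$ occurs for $c'$ in some neighborhood $V\subset(-1,1)^n$ of $c$.

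When $N_1$ divides $N$, at most $\vartheta^{-N/2}$ words of length $N$ therefore occur over all $c'\in V$. Any tie can be shifted to time $N$. Given the preceding word and the tied pair, Lemma 9 confines $c'(k)-c'(j)$ to an interval of length at most $C_Z\vartheta^N$.

So the parameters in $V$ that admit a tie have outer measure $O(\vartheta^{N/2})$. Letting $N\to\infty$ shows that they form a null set. Countably many such neighborhoods cover almost all of $(-1,1)^n$.

*Step 4: from $c$ to $Z$.* The $\sigma$-conditioned matrices with $\gamma\le\gamma_0$ form a semialgebraic set. Let $\mathcal B$ consist of those having a $0$-orbit with a tie. It is Borel, because the existence of such an orbit with all weights at least $1/N$ is a relatively closed condition.

Consider the family of positive column rescalings of one matrix, parametrized by $c\in\mathbb R^n$. We have shown that $\mathcal B$ is null in this family near each of its points. It is therefore null in the whole family. Fubini's theorem, applied to the lengths and directions of the columns, shows that $\mathcal B$ is null. ∎

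#### 5.2.4 Putting the pieces together

*Proof of Theorem 5.* Fix $\delta>0$, and take $\sigma$ from Lemma 8. Take $\gamma_0$ from Lemma 9, small enough that $r_1<\sigma$. For large $m$, Lemma 8 applies with probability at least $1-\delta$. Every $n$-tuple of sample points has a density. So, almost surely on this event, the support matrix $Z$ satisfies the conclusion of Lemma 10.

Fix any run. We have $\ell(\lambda_t)\ge\gamma^2t/2$, and $\ell$ increases along each search. By Lemma 8, Part 3 of Lemma 1 applies to all late rounds. A late round with edge at least $r_1$ decreases $\Psi$. Any other late round starts at a point covered by Lemma 4 and increases $\Psi$ by a bounded amount. So $\Psi(\lambda_t)$ is bounded above, and Lemma 5 gives
$$\lambda_t=s_t\lambda^*+O(1),\qquad s_t\ge\gamma t/2-\beta/\gamma.\tag{5}$$

Consequently, the weights outside the $n$ support vectors tend to zero, and the support weights stay bounded below. Let $\zeta_t$ be the coordinates of the normalized support weights. They are bounded, and $\zeta_{t+1}=\zeta_t-a_tu_{j_t}$, where $a_t$ is the signed step. By continuity, every two-sided limit of time shifts of $(w_t,j_t)$ is a $0$-orbit of $Z$.

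There are no ties in $\mathcal O_0$. So the compact sets of values of $\zeta_0$ belonging to different choices of $j_0$ are disjoint. By Lemma 9, there is $N$ such that in $\mathcal O_0$ each index is determined by the preceding $N$ indices. A two-sided sequence obeying such a rule is periodic, and there are finitely many of them. Thus $\mathcal O_0$ consists of finitely many cycles.

Every word of length $N+1$ that occurs infinitely often in the run also occurs in $\mathcal O_0$. The run therefore eventually obeys the same rule, and $(j_t)$ is eventually periodic. Along each residue class of the period, all limiting orbits have the same indices. They coincide by Lemma 9. Hence $w_t$ and $a_t$ converge along each class. The limit has no ties and has nonzero selected edges, so the selected signs are also eventually periodic and the run eventually has no ties. This proves Parts 1 and 2.

It follows that $\lambda_T/T$ and $\frac1T\sum_{t\le T}\alpha_t$ converge. Together with (5), this gives Part 3. Finally, (5) shows that $H_T$ and $H^*$ can differ only where $|F^*|=O(1/T)$. That set has probability $O(1/T)$, because $h(X)$ has a bounded density on a bounded set. Part 4 follows. ∎

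## 6 Closing remarks

### 6.1 Discussion

The global no-ties condition is restrictive because it includes orbits that emerge from the boundary of the simplex. An individual run may never meet those orbits. Theorem 1 is therefore compatible with the absence of ties in experiments.

In Section 5, stability comes from the data. The margin is small compared with the width of the nearest face of $K$, and this keeps the coefficients within bounded distance of one ray. For continuous data it also makes the update contract, so that non-expansion is replaced by a proved estimate. The empirical measure of the run then converges to the uniform measure on a cycle, which is ergodic.

### 6.2 Future work

We do not prove convergence for every dataset. For binary hypotheses, Condition 4 gives convergence of the classifier, but we do not know whether it gives convergence of all time averages. The margins in Theorems 3 and 4 are normalized by $\|\lambda_T\|_1$, which is smaller than $\sum_t\alpha_t$ if a hypothesis and its negation are both used.

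Lemma 10 perturbs the scales of the hypotheses, a freedom that binary hypotheses lack. A binary version of Theorem 5 remains open. So does the case of a dictionary that grows with the sample.

### 6.3 Summary of contributions

We removed non-expansion from the theorem of Belanich and Ortiz, and determined exactly when minimal mistake sets have no ties in the limit. We proved an explicit rate for the classifier under a strictly weaker condition, which typical Boolean halfspace data satisfy. For typical continuous halfspace data, we proved cycling and the convergence of time averages, margins, classifier and generalization error, from every positive initial weight.

## Appendix A. This work in context

### A.1 Other convergence statements

Belanich and Ortiz (2012) also prove unconditional results for approximations of the update. For the exact update they offer a further route, which assumes that each cell of an arbitrarily fine partition of the closed selection regions is mapped into one cell. As written, that condition cannot hold. Their map fixes points of error zero and sends interior points of the same region to error $1/2$. We have therefore compared our results with their no-ties route.

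Belanich and Ortiz (2015) conjecture that typical large samples give eventual absence of ties, a null decision boundary and a constructible invariant measure. Theorem 5 proves real-valued analogues under Condition 5, with probability tending to one.

Snedeker (2022) states unconditional convergence of the normalized margins. The argument shows that differences at each fixed lag tend to zero, which does not imply convergence. We do not use it. The margin guarantees of Rätsch and Warmuth (2005) and Telgarsky (2013) approach the maximum by changing the step size, whereas ours keep the original step.

### A.2 Sources of the techniques

The potential $\Psi$ is a relative entropy up to an additive constant, in the spirit of Kivinen and Warmuth (1999). The equation $g(r_0)=0$ is the edge–margin relation of Rätsch and Warmuth (2005), studied further by Rudin et al. (2007). Writing the iterates as a ray plus a bounded remainder parallels the analysis of gradient descent by Soudry et al. (2018).

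Property (2) is the circuit elimination axiom for matroids. The curve $\xi$ is Poincaré's parametrization of an unstable manifold. The estimate for products of projections in Lemma 9 is classical.

Moving the discontinuities of a piecewise contraction and counting itineraries is the strategy of Nogueira et al. (2014) and Gaivão and Pires (2024). Lemma 10 carries it out directly for our maps. The Fourier method below is familiar from integer partitioning (Borgs et al., 2001).

## Appendix B. Estimates for Boolean halfspaces

*Proof of Lemma 6.* First draw the $|v_j|$ independently and uniformly from $\{1,\dots,W\}$. It suffices to consider $t\ge0$.

By Hoeffding's inequality, at least $n/4$ of the $|v_j|$ are at least $W/2$, except with probability $e^{-n/8}$. For $t\le\pi/(2W)$ this gives
$$\sum_j\sin^2(v_jt)\ge\frac n4\Big(\frac{Wt}\pi\Big)^2\ge\frac n{40}W^2t^2 .$$
When $W=1$, this is deterministic and covers the whole range.

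Now let $W\ge2$ and $\pi/(2W)\le t\le\pi/2$. Summing a geometric series gives
$$\mathbb E\sin^2(v_jt)\ge\frac12-\frac1{2W\sin t}\ge\frac12-\frac1{2\sqrt2}>\frac18 .$$
At a fixed $t$, the sum is therefore at least $n/10$, except with probability $e^{-n/800}$. Apply this on a grid of at most $40W$ points with spacing at most $1/(20W)$. The sum is $nW$-Lipschitz, so it is at least $n/20$ on the whole interval.

The total failure probability is at most $e^{-n/8}+40We^{-n/800}\le41e^{-n/4000}$. For $W\ge2$, the sum $\sum_jv_j$ is odd with probability at least $1/3$. Conditioning on that event proves the lemma. ∎

*Proof of Lemma 7.* In this proof, let $z$ be uniform on the whole cube. The half-cube has probability $1/2$, so it suffices to prove the lower bound $1/(20\|v\|_2)$. Suppose this bound fails along a sequence of $(n,W,v,a)$ with $n\to\infty$.

Fix $s\in\mathbb R$. Since $v\cdot z-1$ is an even integer,
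$$\mathbb E\big[e^{is\,a\cdot z}\mathbf 1_{\{v\cdot z=1\}}\big]=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{-it}\prod_j\cos(sa_j+tv_j)\,dt .\tag{6}$$
We have $|\cos u|\le\exp(-\frac12\sin^2u)$ and $\sin^2(sa_j+tv_j)\ge\frac12\sin^2(tv_j)-s^2a_j^2$. By regularity, the integrand has modulus at most
$$\exp\Big(\frac{s^2}2-\frac n{160}\min(W^2t^2,1)\Big).$$
The range $|t|>1/W$ thus contributes $o(1/\|v\|_2)$, since $\|v\|_2\le\sqrt n\,e^{n/1000}$.

On the remaining range, substitute $t=\tau/\|v\|_2$. The integrand is then dominated by $\exp(s^2/2-\tau^2/160)$. Letting $t\to0$ in the definition of regularity gives $\|v\|_2\ge W\sqrt{n/40}$. So the range of $\tau$ exhausts $\mathbb R$.

For fixed $\tau$, the numbers $d_j=\tau v_j/\|v\|_2$ satisfy
$$\max_j|d_j|\to0,\qquad\sum_jd_j^2=\tau^2,\qquad\sum_ja_jd_j=0 .$$
Taylor's theorem gives, with a constant depending only on $s$,
$$\cos(sa_j+d_j)=\cos(sa_j)\,e^{-sa_jd_j-d_j^2/2}+O\big(|d_j|(a_j^2+d_j^2)\big).$$
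The errors sum to $o(1)$. Every partial product of the main terms has modulus at most $e^{|s\tau|}$. Telescoping therefore shows that
$$\prod_j\cos(sa_j+d_j)=e^{-\tau^2/2}\prod_j\cos(sa_j)+o(1).$$
Dominated convergence in (6) now yields
$$\|v\|_2\,\mathbb E\big[e^{is\,a\cdot z}\mathbf 1_{\{v\cdot z=1\}}\big]=\sqrt{2/\pi}\;\mathbb E\,e^{is\,a\cdot z}+o(1).\tag{7}$$

The variable $a\cdot z$ has mean zero and variance one. Pass to a subsequence along which its law converges weakly. By (7) and Lévy's continuity theorem, its conditional law given $v\cdot z=1$ has the same limit.

The unconditional variable is symmetric and has fourth moment at most $3$. The Paley–Zygmund inequality gives $P(a\cdot z\ge1/2)\ge3/32$. By the portmanteau theorem and (7) at $s=0$,
$$\liminf\ \|v\|_2\,P\big(v\cdot z=1,\ a\cdot z>\tfrac14\big)\ge\frac3{32}\sqrt{\frac2\pi}>\frac1{20}.$$
This contradicts the choice of the sequence. ∎
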